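# TERMINATION OF THE PRIMAL-DUAL ALGORITHM UNDER DEGENERACY

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dantzig, Ford and Fulkerson proved their primal-dual algorithm finite by perturbing the right-hand side. We ask whether Bland's least-index rule, applied in each restricted primal, can take the place of the perturbation. Artificial variables may re-enter the basis, as in the original algorithm. If they are numbered first, the algorithm always terminates. If they are numbered last, it terminates when there are at most three equations and can run forever when there are four. For one fixed system of five equations it is then undecidable, given the costs, whether the algorithm terminates.

## CONTENTS

## 1. INTRODUCTION

Dantzig, Ford and Fulkerson [6] carried the Hungarian method over to general linear programs. Their algorithm minimizes a sum of artificial variables, or *errors*, over the columns admitted by a dual solution. It then uses the multipliers of this "restricted primal" to improve the dual solution. Degeneracy is removed by perturbing the right-hand side, a device due to Charnes [5]. Bland [4] later showed that the simplex method needs no perturbation: one may number the variables in any order and make every choice by least index.

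Our purpose is to decide whether this is also true of the primal-dual algorithm. One might expect so, since Bland's rule finishes each restricted primal and each dual change strictly improves the dual objective. But the dual solutions need not be basic, so they are not drawn from a finite set.

The answer depends on where the errors stand in the numbering. Assume that each restricted primal starts from the preceding basis and is solved without repeating a basis.

- If every tie in the ratio test that involves an error is settled by removing an error, the algorithm terminates (Theorem 1). This covers Bland's rule with the errors first.
- With at most three equations it terminates however ties are settled (Theorem 2).
- Under Bland's rule with the errors last, it can run forever on a nonsingular system of four equations in four unknowns. The failure survives all small changes of the matrix and costs. The algorithm can also run forever on a totally unimodular problem with integer data (Section 6).
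- Under the same rule, termination is undecidable for a fixed system of five equations, only the costs being varied (Theorem 4).

The finiteness theorem of [6] stands, provided that one perturbation is kept for the whole computation. Example I shows that a separate perturbation for each restricted primal is not enough.

The nearest earlier failures known to us are of two kinds. The simplex method can cycle [3,11], and our examples borrow the cyclic symmetry customary in that subject. Cycling is detected when a basis recurs, however, and the hardness results for predicting simplex paths are PSPACE-completeness theorems [1,7]. The augmenting-path method [8] and Egerváry's matching procedure [12] can run forever, but those examples require irrational data.

Undecidability is known for iterated piecewise affine maps [13], for systems with piecewise constant derivatives [2], and for the Skorokhod problem [9]. We take from this literature the idea of simulating a machine by a piecewise linear motion. Our motion changes one coordinate at a time, like the one in Powell's examples [15] for coordinate search. The task here is to make the pivots of a linear programming algorithm produce it. On the positive side, removing artificial variables first is a familiar convention in Phase I, but we know of no earlier proof that it makes the primal-dual algorithm finite.

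## 2. THE ALGORITHM AND ITS TIES

Let $A$ have $m$ rows and columns $a_1,\dots,a_n$, and let $b\ge0$. The primal and dual problems are

$$(1)\qquad \text{minimize } cx \quad\text{subject to}\quad Ax=b,\quad x\ge0,$$

$$(2)\qquad \text{maximize } \pi b\quad\text{subject to}\quad s_j=c_j-\pi a_j\ge0\quad(j=1,\dots,n).$$

We call $x_j$ *tight* if its reduced cost $s_j$ is zero. The extended primal is

$$(3)\qquad \text{minimize } w=\varepsilon_1+\dots+\varepsilon_m\quad\text{subject to}\quad Ax+\varepsilon=b,\quad x\ge0,\quad\varepsilon\ge0.$$

For any variable $v$ of (3), let $a_v$ be its column and $d_v$ its coefficient in $w$. Thus $\varepsilon_i$ has the unit column $e_i$ and coefficient 1. A basis $B$ determines multipliers $\sigma$ and numbers $\rho_v$ by

$$(4)\qquad \rho_v=\sigma a_v-d_v,\qquad \rho_v=0\ \text{ for } v\in B.$$

A variable is *eligible* if $\rho_v>0$ and it is either an error or a tight $x_j$.

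The algorithm starts from a feasible solution $\pi^0$ of (2) and the basis of all errors. It repeatedly performs the first of the following steps that applies.

(a) If $w=0$, stop. Both $x$ and $\pi$ are optimal.

(b) *Pivot.* If there is an eligible variable, choose one, $q$, and write

$$(5)\qquad a_q=\sum_{v\in B}\lambda_va_v.$$

Among the basic variables with $\lambda_v>0$, those with the least ratio of value to $\lambda_v$ are the *candidates*. Replace one candidate by $q$.

(c) If no $x_j$ has $\rho_j>0$, stop. Problem (1) is infeasible.

(d) *Dual change.* Replace $\pi$ by $\pi+\theta\sigma$, where $\theta=\min\{s_j/\rho_j:\rho_j>0\}>0$.

A pivot lowers $w$ by $\rho_q$ times the value at which $q$ enters, and the variable that leaves has negative $\rho$ in the new basis. Basic variables $x_j$ stay tight. Every dual change is followed at once by a pivot in which some $x_j$ enters.

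The pivots made at one value of $\pi$ solve a restricted primal. **We assume throughout that no basis is repeated within one restricted primal.** Bland's rule fixes an order of the variables and chooses the first eligible variable and the first candidate. By [4], the simplex method with this rule never repeats a basis, so the assumption holds. We speak of *errors last* for the order $x_1,\dots,x_n,\varepsilon_1,\dots,\varepsilon_m$, in which [6] displays the variables, and of *errors first* when the two groups are interchanged.

The bounding equation that [6] appends to obtain $\pi^0$ may be counted among the $m$ equations. It is not needed in Theorem 4 or the examples, where $c\ge0$ and $\pi^0=0$.

## 3. CONDITIONS FOR TERMINATION

Let the *time* $t$ be the sum of the steps $\theta$ taken so far. For an error $v=\varepsilon_i$, define its *lag* by

$$s_v=t-(\pi_i-\pi_i^0).$$

A dual change adds $\theta(1-\sigma_i)$ to this lag. No error is eligible at that moment, so $\sigma_i\le1$. Hence lags never decrease, and the lag of a basic error does not change.

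Reduced costs and lags have the common form

$$(6)\qquad s_v=\text{constant}+t\,d_v-\pi a_v.$$

Fix a basis $B$ and a variable $q$, and compute $\lambda_v$ and $\rho_q$ for this basis. By (4) and (5), $\rho_q=\sum\lambda_vd_v-d_q$. It follows from (6) that, throughout the computation,

$$(7)\qquad s_q-\sum_{v\in B}\lambda_vs_v=\text{constant}-t\rho_q.$$

**Lemma 1.** *Suppose that the same variable $q$ enters the same basis $B$ at two different times. Then the basic solution does not change in between. Moreover, one of the candidates is an error that has left and re-entered the basis in between.*

*Proof.* The value of $w$ is the same on both occasions. Every intervening pivot therefore introduces its variable at value zero, which proves the first assertion.

Let $\Delta$ denote the change from the first occasion to the second. We have $\Delta s_q\ge0$, because $q$ is either an error or tight on both occasions. Thus (7) gives

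$$\sum_{v\in B}\lambda_v\,\Delta s_v=\Delta s_q+\rho_q\,\Delta t>0.$$

The $x_j$ in $B$ are tight on both occasions and contribute nothing. So some error $v\in B$ has $\lambda_v>0$ and $\Delta s_v>0$. Since its lag increased, it was nonbasic at some intervening moment. Its value is therefore zero, and it is a candidate. ∎

**Theorem 1.** *If an error leaves the basis whenever an error is a candidate, the algorithm terminates after at most $m+n\binom{m+n}{m}$ dual changes. In particular, it terminates under Bland's rule with errors first, for all real data and every feasible $\pi^0$.*

*Proof.* Consider a pivot $(B,q)$ at which some $x_j$ leaves. No error is a candidate, so by Lemma 1 this pair occurs at no other time. It does not occur twice in one restricted primal either. Hence there are at most $n\binom{m+n}{m}$ pivots at which some $x_j$ leaves. The number at which some $x_j$ enters is greater by at most $m$, and each dual change is followed by such a pivot. ∎

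Lemma 1 also shows that, if no error ever re-enters, no pair $(B,q)$ is repeated and the algorithm terminates however ties are settled. This is essentially the familiar behavior of the parametric method [10].

The transportation problem is such a case. Its basic $x_j$ form a forest with one basic error in each tree. The multipliers alternate between $1$ and $-1$ along each tree, so no error is ever eligible.

**Theorem 2.** *If $m\le3$, the algorithm terminates however ties are settled.*

*Proof.* Suppose that it does not. Discard an initial part of the computation, so that every remaining pair $(B,q)$ occurs infinitely often, and hence at infinitely many times. By Lemma 1 the basic solution is now constant. Since $w>0$, some error is positive and always basic.

Call an error *recurrent* if it leaves and enters infinitely often. By Lemma 1 every basis contains a recurrent error. Applying this to a basis into which a recurrent error is about to enter, we find that there are at least two. Thus $m=3$, and we may suppose that $\varepsilon_1,\varepsilon_2$ are recurrent and $\varepsilon_3>0$.

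Consider an *absence* of $\varepsilon_1$, lasting from a pivot at which it leaves to the next at which it enters. Every basis during the absence has the form $\{x_j,\varepsilon_2,\varepsilon_3\}$, with $a_{1j}\ne0$. If $x_q$ replaces $x_j$, then $a_{1q}=\lambda_ja_{1j}$ has the sign of $a_{1j}$, and $\sigma_1$ changes by $-\rho_q/a_{1q}$. But $\sigma_1<1$ at the beginning of the absence and $\sigma_1>1$ at its end. Consequently $a_{1j}<0$ throughout every absence of $\varepsilon_1$. Likewise $a_{2j}<0$ throughout every absence of $\varepsilon_2$.

When $\varepsilon_1$ returns, (5) reads

$$e_1=\frac1{a_{1j}}\,(a_j-a_{2j}e_2-a_{3j}e_3).$$

The coefficient of $a_j$ is negative, so it is $\varepsilon_2$ that leaves. Its coefficient must be positive, whence $a_{2j}>0$. An absence of $\varepsilon_2$ thus begins with $a_{2j}>0$, a contradiction. ∎

## 4. THE COMPUTATION OF A RECURRENCE

We now show that, with errors last, the algorithm can be made to generate prescribed sequences.

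A *branching recurrence* is a finite family of pairs $(p_h,F_h)$ of rational linear forms in $y=(y_1,y_2,y_3)$, such that $y_1$ has a negative coefficient in every $F_h$. The forms $p_h$ select a branch, and $F_h$ supplies the next term.

Let $0<\delta<1$. For a strictly increasing sequence $z_1,z_2,\dots$, put $N_k=\max(|z_k|,\dots,|z_{k+4}|)$. We call the sequence a *$\delta$-orbit* if, for every $k\ge1$,

$$(8)\qquad z_{k+1}-z_k\ge\delta N_k,\qquad z_{k+2}-z_{k+1}\ge\delta N_k,$$

and there is a branch $h$ such that, at $y=(z_{k+1},z_{k+2},z_{k+3})$,

$$(9)\qquad z_{k+4}=F_h(y),\qquad p_{h'}(y)\ge p_h(y)+\delta N_k\quad\text{for all }h'\ne h.$$

Given the recurrence and $\delta$, we construct linear forms in $u=(u_1,\dots,u_4)$, reading subscripts modulo 4. Put

$$y^i=(u_{i+1},u_{i+2},u_{i+3}),\qquad L_h(y)=Mp_h(y)-C(y_2+y_3).$$

The forms of *family $i$* are

$$(10)\qquad \begin{aligned}\alpha^{ih}(u)&=u_{i+1}+\eta\,[\,u_i+L_h(y^i)\,],\\ \beta^{ih}(u)&=u_{i+1}+\eta\,[\,F_h(y^i)+L_h(y^i)\,].\end{aligned}$$

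We call $u_{i+1}$ their *leading term*. Measure a form by the sum of the absolute values of its coefficients, and choose the positive rational constants in the following order:

- $M$ so that $M\delta$ exceeds twice the size of every $F_h$;
- $C$ so that $y_2,y_3$ have negative coefficients in every $F_h+L_h$;
- $\eta$ so that $\eta$ times the size of every bracket in (10) is less than $\delta/2$.

The linear program has five rows, named $1,2,3,4,*$, and $b=e_*$. Each form $\phi(u)=\sum\phi_lu_l$ in (10) gives a variable $x_\phi$ of cost zero, with column

$$(\phi_1,\ \phi_2,\ \phi_3,\ \phi_4,\ 1-\phi_1-\phi_2-\phi_3-\phi_4).$$

There is one more variable $x_*$, with column $e_*$ and cost 1. In the coordinates $\tau=\pi_*$ and $u_l=\pi_*-\pi_l$, the dual problem is

$$(11)\qquad\text{maximize }\tau\quad\text{subject to}\quad\tau\le1,\qquad\tau\le\phi(u)\ \text{ for all }\phi.$$

Its optimal value is 1, since all the forms are positive at $u=(1,1,1,1)$.

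**Theorem 3.** *Let $z_1,z_2,\dots$ be a $\delta$-orbit with $z_3<1$. Start the algorithm on this program at $u=(z_1,z_2,z_3,z_4)$, $\tau=\min_\phi\phi(u)$, and use Bland's rule with errors last. If some $z_k>1$, the algorithm terminates. Otherwise it makes infinitely many dual changes, and its dual objective tends to $\lim z_k$.*

*Proof.* We show that, while $\tau<1$, the algorithm proceeds in stages. In stage $k$ the coordinate $u_i$ with $i\equiv k\pmod 4$ rises from $z_k$ to $z_{k+4}$, and $y^i$ stays equal to $(z_{k+1},z_{k+2},z_{k+3})$.

We first determine which forms are least along this segment. Let $h$ be the branch in (9), and write $\alpha=\alpha^{ih}$, $\beta=\beta^{ih}$. Each form differs from its leading term by less than $\delta N_k/2$. By (8), the forms of families $i+1$ and $i+2$ exceed those of family $i$. The forms of family $i-1$ have a positive coefficient of $u_i$, and they exceed those of family $i$ when $u_i=z_{k+4}$. Within family $i$, the choice of $M$ allows only $\alpha$ and $\beta$ to be least, and $\alpha-\beta=\eta(u_i-z_{k+4})$. Therefore:

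(A) While $u_i<z_{k+4}$, every least form $\phi$ has $\phi_i>0$.

(B) When $u_i=z_{k+4}$, the least forms are exactly $\alpha$ and $\beta$.

Also $\beta$ is constant on the segment, and (8) gives

$$(12)\qquad z_k<\beta(u)<z_{k+2}.$$

For $\phi_i>0$, let $B(\phi,i)$ be the basis consisting of $x_\phi$ and all errors except $\varepsilon_i$. In its basic solution $\varepsilon_*=1$ and all other variables vanish. Its multipliers equal 1, except that $\sigma_i=1-1/\phi_i$. Hence no error is eligible, and

$$(13)\qquad\rho_\psi=1-\psi_i/\phi_i\quad\text{for each form }\psi.$$

A dual change raises $\tau$ by $\theta$ and $u_i$ by $\theta/\phi_i$, leaving the other $u_l$ fixed. Since $x_\phi$ is tight, the tight forms are the least ones. Step (c) cannot occur, because $x_*$ has $\rho=1$.

At the start, a least form $\phi$ enters the basis of errors. By (A), $\varepsilon_1$ is a candidate, and it leaves. So stage 1 begins with a basis $B(\phi,1)$.

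Suppose that, in stage $k$, the basis is $B(\phi,i)$ and $u_i<z_{k+4}$. If $x_\psi$ enters, its coefficient on $x_\phi$ in (5) is $\psi_i/\phi_i$, which is positive by (A). Thus $x_\phi$ is a candidate. It precedes the errors, so it leaves, and the new basis is $B(\psi,i)$. By (13), $\psi_i<\phi_i$, so there are only finitely many such pivots. No dual change can carry $u_i$ beyond $z_{k+4}$, since $\beta$ is tight there and has $\rho=1$. We therefore reach $u_i=z_{k+4}$ with the basis $B(\alpha,i)$.

Now $x_\beta$ is the only eligible variable. By construction,

$$\beta_i=0,\qquad 0<\beta_{i+1}<\alpha_{i+1},\qquad\beta_{i+2}<0,\qquad\beta_{i+3}<0.$$

The inequality $\beta_{i+1}<\alpha_{i+1}$ comes from the negative coefficient of $y_1$ in $F_h$. When $x_\beta$ enters, the only candidate is $\varepsilon_{i+1}$. After this pivot,

$$\sigma_{i+1}=1-\frac1{\beta_{i+1}}<1,\qquad\sigma_i=1+\frac1{\alpha_i}\Big(\frac{\alpha_{i+1}}{\beta_{i+1}}-1\Big)>1.$$

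Thus $\varepsilon_i$ is the only eligible variable. Its coefficients on $x_\alpha$ and $x_\beta$ are $1/\alpha_i>0$ and $-\alpha_{i+1}/(\alpha_i\beta_{i+1})<0$. So $x_\alpha$ leaves, and stage $k+1$ begins with the basis $B(\beta,i+1)$.

If $\tau$ reaches 1, then $x_*$ becomes eligible. After at most finitely many of the pivots just described it replaces $\varepsilon_*$, and $w=0$. Otherwise all stages are carried out. We have $\tau\le\beta(u)$ during stage $k$, with equality at its end, so both conclusions follow from (12). ∎

## 5. THE TERMINATION PROBLEM

A *two-counter machine* has finitely many states and two nonnegative integer counters $n_1,n_2$. The *label* of a configuration records the state and which counters are zero. Unless the state is the halting state, the label determines the next state and a change of $-1$, $0$ or $1$ in each counter. We use Minsky's theorem [14] that, for a certain fixed machine and initial state, no algorithm decides from the initial counters whether the machine halts.

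**Lemma 2.** *For every two-counter machine there are a branching recurrence and a $\delta\in(0,1)$ with the following property. To each input there corresponds a rational $\delta$-orbit whose first four terms are negative and computable from the input. The orbit tends to $+\infty$ if the machine halts, and to $0$ if it does not.*

*Proof.* For $X=(X_0,X_1,X_2)$ put $V_j(X)=X_0+v_j\cdot(X_1,X_2)$, where $v_1,\dots,v_6$ are

$$(3,0),\quad(1,1),\quad(0,3),\quad(-1,0),\quad(-3,-3),\quad(0,-1).$$

With subscripts modulo 6,

$$(14)\qquad\det(V_j,V_{j+1},V_{j+2})=\begin{cases}-3&(j\text{ odd}),\\ \phantom{-}5&(j\text{ even}).\end{cases}$$

We shall choose rational constants $\mu,\kappa\in(0,1)$. For each label $\ell$ and $j=1,\dots,6$, we shall also choose a rational $\zeta_{\ell j}$ within $1/10$ of $j-12$. For one additional label $\infty$, we take $\zeta_{\infty j}$ within $1/10$ of $j+5$.

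*The sequence.* Represent the configuration after $\nu$ moves by

$$X=2^{-\nu}\,(1,\ \kappa\mu^{n_1},\ \kappa\mu^{n_2}).$$

If its label is $\ell$, it contributes a block of six terms $\zeta_{\ell j}V_j(X)$, $j=1,\dots,6$. The vector for the next configuration is $DX$, where $D$ is a diagonal matrix determined by $\ell$. Observe that $D\to\frac12I$ as $\mu\to1$.

If the machine halts with vector $X$, follow the block of the halting configuration by the three terms $\zeta_{\infty j}V_j(X)$, $j=4,5,6$. Continue with full blocks of label $\infty$ for the vectors $2X,4X,8X,\dots$.

Each term carries a symbol $(\ell,j)$. Call three consecutive terms a *window*, and call their triple of symbols its *type*. There are finitely many types.

*The forms $F_h$.* The type determines three linear forms which express the window in the vector $X$ of its first term. By (14) these forms are independent if $\mu$ is near 1. So, given the type, the vector $X^+$ of the next term is a linear function of the window.

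Take as branches the pairs that can occur of a type and a zero pattern of the counters in $X^+$. The branch $h$ determines the symbol of the next term. That term is therefore a rational linear form $F_h$ in the window.

We check the coefficient of $y_1$ in $F_h$. If the four terms concerned have factors $\zeta$ of one sign, Cramer's rule expresses this coefficient as a ratio of two determinants. In the limit $\mu=1$ it is a positive multiple of the ratio of two successive determinants in (14). It is therefore negative for $\mu$ near 1. If the factors $\zeta$ change sign, the fourth term is one of the three inserted after halting, and is a fixed negative multiple of the first. Fix $\mu$ so that all these finitely many conditions hold.

*The forms $p_h$.* The *center* of a type is the value its window would have at $X=(1,0,0)$. Its entries are three different members of the family $\zeta$, multiplied by fixed powers of 2. For two different types, proportionality of their centers is a nontrivial polynomial condition on the $\zeta$. Choose the $\zeta$ so that none of these conditions holds.

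There are then rational linear forms $P_T$, one for each type, such that $P_T$ is strictly the least of them at the center of $T$. Indeed, take minus the scalar product with the unit vector along that center, and approximate its coefficients.

A window divided by $X_0$ differs from its center by $O(\kappa)$, uniformly in the counters. Fix $\kappa$ so small that $P_T$ is least at every window of type $T$, that each term has the sign of its $\zeta$, and that the sequence increases. All these inequalities can be made to hold with margins at least a fixed positive multiple of $X_0$.

For each type $T$ and $r=1,2$, express

$$Z_{Tr}=X_r^+-\tfrac12\kappa(1+\mu)X_0^+$$

as a linear form in the window. On a window of type $T$ it equals $\frac12\kappa(1-\mu)X_0^+$ if counter $r$ is zero, and is at most the negative of this number otherwise. For a branch $h$ of type $T$, set

$$p_h=KP_T\pm Z_{T1}\pm Z_{T2},$$

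with a minus sign for each counter that $h$ declares to be zero. For large rational $K$, the correct branch has the least $p_h$, again with a margin at least a fixed positive multiple of $X_0$.

Any five consecutive terms are bounded by a fixed multiple of the $X_0$ of any one of them. Hence (8) and (9) hold with a $\delta$ independent of the input. The assertions about the limit follow from the factors $2^{-\nu}$ before halting and the doubling afterward. ∎

Combining this lemma with Theorem 3 gives the main result.

**Theorem 4.** *There is a fixed integer matrix $A$ with five rows having the following properties when $b=(0,0,0,0,1)$. Problem (1) has an optimal solution for every nonnegative integer vector $c$. But it is undecidable, given such a $c$, whether the primal-dual algorithm terminates when started at $\pi=0$ and run under Bland's rule with errors last.*

*Proof.* Apply Lemma 2 to Minsky's machine, and form the program of Section 4. By Theorem 3 the algorithm terminates, from the starting point corresponding to an input, exactly when the machine halts on that input.

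Replacing the costs by the initial reduced costs moves the starting point to $\pi=0$ without altering the pivots. Nor are the pivots altered if a column and its cost, or all the costs, are multiplied by a positive number. We may thus make $A$ integral once and for all, and compute a nonnegative integral $c$ from each input. The column of $x_*$ makes (1) feasible, and $c\ge0$ makes it bounded. ∎

It follows that no computable function of $c$ bounds the number of iterations in those runs that do terminate. With errors first, Theorem 1 bounds the number of dual changes on the same problems by a constant.

The least-index rule is not essential to this failure. The proof of Theorem 3 permits any choice of entering variable. After the first pivot it requires only that an $x_\phi$ leave in preference to an error. If all columns of $A$ and their costs are multiplied by a sufficiently small positive rational, that $x_\phi$ is the candidate with the largest $\lambda_v$. At the first pivot the entering form has leading term $u_1$, by (8), so $\varepsilon_1$ is the candidate with the largest $\lambda_v$. Theorem 4 therefore holds also, with rational $A$, when ties are settled by the largest pivot element.

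We have not determined whether termination is decidable for four equations.

## 6. NUMERICAL EXAMPLES

Both examples start at $\pi=0$ and use Bland's rule with errors last. The first shows that Theorem 2 cannot be extended to $m=4$. The second shows that total unimodularity does not give the protection enjoyed by the transportation problem.

**Example I.** Minimize $x_1+4x_2+54x_3+100x_4$ over $x\ge0$ subject to

$$\begin{aligned}x_1-2x_2+2x_3&=0,\\2x_1+x_2-2x_3&=0,\\-2x_1+2x_2+x_3&=0,\\x_4&=1.\end{aligned}$$

The determinant is 13. The only solution is $(0,0,0,1)$, with cost 100.

The first dual change makes $x_1$ tight, and it replaces $\varepsilon_1$. The second makes $x_2$ tight. Since

$$a_2=-2a_1+5e_2-2e_3,$$

it replaces $\varepsilon_2$, giving $\sigma=(\frac65,\frac25,1,1)$. Now $\varepsilon_1$ is eligible, and

$$(15)\qquad e_1=\tfrac15a_1-\tfrac25a_2+\tfrac65e_3.$$

The candidates are $x_1$ and $\varepsilon_3$, and $x_1$ leaves. The equations are invariant under the cyclic shift $1\to2\to3\to1$, so this pair of pivots recurs, shifted, after every later dual change.

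Table 1 records the first five changes. The error $\varepsilon_4=1$ is always basic.

**Table 1. Dual changes in Example I**

| Other basic variables | $\sigma_1,\sigma_2,\sigma_3$ | $s_1,s_2,s_3$ | $\rho_1,\rho_2,\rho_3$ | $\theta$ | New $\pi b$ |
|---|---|---|---|---|---|
| $\varepsilon_1,\varepsilon_2,\varepsilon_3$ | 1, 1, 1 | 1, 4, 54 | 1, 1, 1 | 1 | 1 |
| $x_1,\varepsilon_2,\varepsilon_3$ | 0, 1, 1 | 0, 3, 53 | 0, 3, −1 | 1 | 2 |
| $\varepsilon_1,x_2,\varepsilon_3$ | 1, 0, 1 | 0, 0, 54 | −1, 0, 3 | 18 | 20 |
| $\varepsilon_1,\varepsilon_2,x_3$ | 1, 1, 0 | 18, 0, 0 | 3, −1, 0 | 6 | 26 |
| $x_1,\varepsilon_2,\varepsilon_3$ | 0, 1, 1 | 0, 6, 0 | 0, 3, −1 | 2 | 28 |

Each further step is one third of its predecessor. The dual objective tends to 29, and $x_4$ never becomes tight. With errors first, $\varepsilon_3$ would leave at (15). The next two dual changes would admit $x_3$ and $x_4$, ending the computation.

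The failure persists under all sufficiently small changes of $A$ and $c$, with $b$ fixed. The signs that determine the pivots are strict, the basic solution remains $\varepsilon_4=1$, and the ratio of successive steps remains near $1/3$. For instance, replacing $a_4$ by $(-\gamma,-\gamma,-\gamma,1)$, with small $\gamma>0$, gives the positive solution $(\gamma,\gamma,\gamma,1)$. Thus nondegeneracy of the original problem is no safeguard.

Neither is a fresh perturbation in each restricted primal. Perturb $b$ so that $x_1,\varepsilon_2,\varepsilon_3$ start with the values $\gamma,5\gamma,22\gamma$. After $x_2$ enters, we have $x_1=3\gamma$ and $\varepsilon_3=24\gamma$. The ratios in (15) are $15\gamma$ and $20\gamma$, so $x_1$ again leaves. Use the shifted perturbation in each later restricted primal, and the values $\gamma,5\gamma,\gamma$ for $\varepsilon_1,\varepsilon_2,\varepsilon_3$ at the first pivot. The same infinite computation then takes place with every pivot nondegenerate.

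**Example II.** Take nonnegative variables $x_1,\dots,x_4$ of cost zero and $y_1,\dots,y_6$ of costs $1,2,2,1,0,0$, in this order. The first six equations, numbered across the rows, are

$$\begin{aligned}x_1+x_4-y_1&=2,&\qquad x_2-y_2&=1,\\x_3+x_4-y_3&=2,&x_1-y_4&=1,\\x_2+x_4-y_5&=2,&x_3-y_6&=1.\end{aligned}$$

Add nine equations $x_k+r=2$, two for each of $k=1,2,3$ and three for $k=4$. Each has its own nonnegative variable $r$, of cost 2. The problem is feasible. Deleting the columns, and then the rows, that have a single nonzero entry leaves a $3\times3$ identity matrix bordered by a column of ones. The matrix is therefore totally unimodular.

First $x_1,x_2,x_3,x_4$ replace $\varepsilon_4,\varepsilon_2,\varepsilon_6,\varepsilon_1$. These four variables and the nine additional errors now have value 1. Modulo their thirteen columns,

$$e_{k+3}\equiv-e_k,\qquad e_k\equiv e_{k-1}+e_{k+1},$$

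with subscripts taken modulo 6. The numbers $\sigma_k+1$ satisfy the same relations. The choice among the basic variables of value zero can be read from these relations, which are invariant under a cyclic shift.

Next $y_6$ replaces $\varepsilon_3$, completing the first restricted primal. A dual change with $\theta=\frac12$ makes $y_1$ tight. Since $-e_1\equiv-e_6+e_5$, the candidates are $y_6$ and $\varepsilon_5$, and $y_6$ leaves. Then $\varepsilon_6$ is eligible. Since $e_6\equiv e_5+e_1$, it replaces $\varepsilon_5$.

**Table 2. One round of Example II**

| Moment | Basic variables of value zero | $\sigma_1,\dots,\sigma_6$ | Reduced costs of $y_1,\dots,y_6$ |
|---|---|---|---|
| Before the dual change | $y_6,\varepsilon_5$ | −2, −3, −2, 0, 1, 0 | 1, 2, 2, 1, 0, 0 |
| After $y_1$ enters | $y_1,\varepsilon_5$ | 0, −3, −4, −2, 1, 2 | 0, ½, 1, 1, ½, 0 |
| After $\varepsilon_6$ enters | $y_1,\varepsilon_6$ | 0, −2, −3, −2, 0, 1 | 0, ½, 1, 1, ½, 0 |

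The last line is the first shifted by one place, with the reduced costs halved. The steps are therefore $\frac12,\frac14,\frac18,\dots$. No variable $r$ ever becomes tight, and $w$ remains equal to 9 forever.
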